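# How Many Slow Spins Does the Parisi Scheme Need? A Cube-Root Law for the SK-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coolen and van Mourik obtained Parisi's scheme by dividing the Sherrington-Kirkpatrick model into clusters with disparate time-scales and temperatures. They assumed ergodicity at every level, and found a vanishing fraction of slow spins. We determine, up to constant factors, how few slow spins suffice. Take the zero-field model at a fixed temperature $0<T<T_c$, with at most $k$ slow spins in at most $L$ clusters, chosen independently of the couplings, and let $N\to\infty$ first. We prove that the least possible mean-square violation of ergodicity is of order $k^{-2/3}+L^{-2}$. The violation also bounds the mean-square distance of the level overlaps from Parisi's function. Accuracy $\delta$ therefore takes of order $\delta^{-3}$ slow spins and $\delta^{-1}$ levels. Independence of the couplings cannot be dropped: a single cluster of $k$ spins selected from the couplings can make the overlap replica symmetric, up to an error exponentially small in $k$.

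## 1 Introduction

Parisi's solution [1] of the Sherrington-Kirkpatrick (SK) model [2] has long been associated with a *hierarchy of time-scales* [3]. Coolen and van Mourik [4] proposed that the spins themselves carry this hierarchy, with slower clusters equilibrating at higher temperatures. Their replica calculation assumes that each level is ergodic, and returns Parisi's formula when the slow fraction vanishes. It does not tell us whether the assumption survives that limit, or how many slow spins must remain.

Two kinds of rigorous result come close. *Multi-scale* spin glasses have been solved [5], and overlaps are known to *synchronise* with the levels of a hierarchical random field [6]. There the slow variables are bonds or fields, and their number grows with the system. The *pinning lemma* [7] uses a bounded number of spins, but keeps them at the ambient temperature and only decorrelates the remaining ones. To our knowledge, neither approach has produced Parisi's function from boundedly many slow spins, or a lower bound on their number.

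In this paper we do both, with matching orders. We rely on three recent preprints on the ordinary SK-model [8, 9, 10], whose statements are recalled below. Section 2 describes systems with finitely many slow spins. In section 3 we specialise to the SK-model, state the results and derive an exact identity. Sections 4 and 5 use it to prove the upper and lower bounds. Section 6 treats a cluster selected from the couplings, and section 7 discusses the resulting picture.

## 2 Systems with Finitely Many Slow Spins

Let $\sigma_1,\dots,\sigma_k=\pm1$ be the slow spins, slowest first, and let $\sigma_{k+1}$ collect all fast variables. Variable $\sigma_j$ has temperature $T/m_j$, where $T=1/\beta$ and
$$0=m_0<m_1\le\dots\le m_k<m_{k+1}=1,\qquad d_j=m_{j+1}-m_j .$$
Starting from $\Phi_{k+1}=-\beta\mathcal H$, the recursion of [4] defines a probability measure $\nu$ by
$$\Phi_{j-1}=\frac1{m_j}\log\sum_{\sigma_j}e^{m_j\Phi_j},\qquad \nu(\sigma_j\mid\sigma_{<j})=e^{m_j(\Phi_j-\Phi_{j-1})}. \tag{1}$$
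Successive sums with equal $m_j$ merge into one. A *cluster* is thus a maximal set of slow spins with the same temperature.

Write $\langle\cdot\rangle_j$ and $\mathrm{Cov}_j$ for the mean and covariance under $\nu$ given $\sigma_{\le j}$. Add $\theta h$ to $\Phi_{k+1}$, with $h$ bounded. Then $\partial_\theta\Phi_j=\langle h\rangle_j$, and summation by parts gives
$$\partial_\theta\log\nu(\sigma_{>j}\mid\sigma_{\le j})=h-m_j\langle h\rangle_j-\sum_{l=j}^kd_l\langle h\rangle_l . \tag{2}$$
Since $m_j+\sum_{l\ge j}d_l=1$, the response of $\langle f\rangle_j$ is
$$\chi_j(f,h)=m_j\mathrm{Cov}_j(f,h)+\sum_{l=j}^kd_l\big\langle\mathrm{Cov}_l(f,h)\big\rangle_j . \tag{3}$$
By (2), the logarithm of any conditional probability under $\nu$ has derivative at most $4\|h\|_\infty$ in absolute value.

Two replicas *split at $j$* if they share $\sigma_{\le j}$, drawn from $\nu$, and are then completed independently. We write $\mathbb P_j,\mathbb E_j$ for their law and expectation, including the disorder. For $m_j\le t<m_{j+1}$ we also write $\mathbb P^t,\mathbb E^t$.

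## 3 The SK-model

Let $\mathcal H=-\sum_{i<l}J_{il}s_is_l$ on $N$ Ising spins, with independent centred Gaussian couplings of variance $1/N$. Fix $1<\beta<\infty$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta$.

A *scheme* is a choice of $k$ and of $m_1,\dots,m_k$, all independent of $N$, with slow spins $\sigma_j=s_j$. By symmetry this covers any choice of sites made independently of the couplings. With $R$ the overlap of two replicas, put
$$q_j=\lim_{N\to\infty}\mathbb E_jR,\qquad \Delta=\lim_{N\to\infty}\sum_{j=0}^kd_j\,\mathbb E_j(R-q_j)^2 . \tag{4}$$
The limits exist by Lemma 1 below. The weight $d_j$ vanishes inside a cluster, and otherwise is the weight of that level in the Parisi matrix. The ergodicity assumption, equation (8) of [4], says that $\Delta=0$.

The Parisi measure $\mu$ has support $[0,q_*]$ with $0<q_*<1$. It consists of an atom at $q_*$ and a density $\rho$ which is smooth on $[0,q_*]$ [8, Theorem 1.1]. Moreover $\rho(0)>0$ [9, Theorem 1]. Hence $x(r)=\mu([0,r))$ is Lipschitz and strictly increasing on $[0,q_*]$. Parisi's function $q(t)$ is its inverse, extended by $q_*$ for $t>x(q_*)$. We fix $r_0\in(0,q_*/2)$ such that $\rho\ge c$ on $[0,2r_0]$.

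**Theorem 1.** *Let $k,L\ge1$.*

*(a) Every scheme with at most $k$ slow spins in at most $L$ clusters has $\Delta\ge c\,(k^{-2/3}+L^{-2})$.*

*(b) Some such scheme has $\Delta\le C\,(k^{-2/3}+L^{-2})$.*

*(c) Every scheme satisfies $\sum_j\int_{m_j}^{m_{j+1}}(q_j-q(t))^2\,dt\le\Delta$.*

**Theorem 2.** *Let $k\ge2$ and $\epsilon>0$. There are $m\in(0,1)$ and a rule which selects $k$ slow spins as a function of the couplings such that, with $m_1=\dots=m_k=m$,*
$$\limsup_{N\to\infty}\sum_jd_j\,\mathbb E_j(R-q_*)^2\le 2^{3-k}+\epsilon .$$

### The limit of infinite size

Let $G^+$ be the Ruelle cascade with overlap law $\mu$. This is a random probability measure on the sphere $|\alpha|^2=q_*$ of a Hilbert space. Its overlaps are non-negative and ultrametric, and it obeys the Ghirlanda-Guerra identities. It is purely atomic because $\mu(\{q_*\})>0$ [11, Chapter 2].

Let $G$ be the symmetrisation of $G^+$ under $\alpha\to-\alpha$. We call its atoms *states*. By [10, Theorem 1.2], the off-diagonal overlap array of the ordinary SK-model converges in law to that of independent samples from $G$.

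**Lemma 1.** *For continuous $\phi$, the thermal averages of $\phi(R)$ converge jointly in law to those of the system (1) with $\sigma_{k+1}=\alpha$, $R=\alpha\cdot\alpha'$ and*
$$\Phi_{k+1}=\log G(\alpha)+\beta\sum_{j}\sigma_j\,g_j\cdot\alpha . \tag{5}$$
*Here the $g_j\cdot\alpha$ are independent centred Gaussian fields with covariance $\alpha\cdot\alpha'$. The same holds jointly for all choices of slow spins among the first $n$ spins, for fixed $n$, if all $n$ are kept in (5).*

*Proof.* Call these $n$ spins $\sigma$ and the others $\tau$. The couplings within $\sigma$ change the weights by factors $1+o(1)$. By themselves the $\tau$ form an SK-model at inverse temperature $\beta_N=\beta\sqrt{1-n/N}$.

We may replace its Gibbs measure by the one at $\beta$. Indeed, with $f_N=N^{-1}\mathbb E\log Z_N$, their mean symmetrised relative entropy is $(N-n)(\beta-\beta_N)\big(f'_{N-n}(\beta)-f'_{N-n}(\beta_N)\big)$. This tends to zero because the $f_N$ are convex with a differentiable limit [12].

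Write $[\cdot]$ for the resulting Gibbs average and $z_i(\tau)$ for the field of $\tau$ on $\sigma_i$. The thermal averages are bounded continuous functions of the finitely many variables
$$Z(\sigma)=\big[e^{\beta\sigma\cdot z(\tau)}\big],\qquad Z_\phi(\sigma,\sigma')=\big[\phi(R)\,e^{\beta\sigma\cdot z(\tau)+\beta\sigma'\cdot z(\tau')}\big].$$
They are unchanged under $(Z,Z_\phi)\to(aZ,a^2Z_\phi)$. Replacing $[\cdot]$ by an empirical average over $M$ replicas costs $O(M^{-1/2})$ in $L^2$, uniformly in $N$. The empirical averages converge in law, with $z_i(\tau)$ replaced by $g_i\cdot\alpha$ plus an independent Gaussian of variance $1-q_*$ for each replica. As $M\to\infty$, these extra Gaussians only produce the factor $a=e^{n\beta^2(1-q_*)/2}$. ∎

From now on we work with (5), and $\mathbb E$ averages over $G$, the $g_j$ and $\nu$. Let $p_j$ be the law of $\alpha$ under $\nu$ given $\sigma_{\le j}$. It is a martingale in $j$.

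For $0<r\le q_*$, the relation $\alpha\cdot\alpha'\ge r$ is an equivalence relation on states. We call its classes *$r$-valleys*. We write $B_r(\alpha)$ for the class of $\alpha$, and call $\bar B=B\cup(-B)$ an *$r$-pair*. Summing over $r$-valleys,
$$\mathbb P_j(R\le-r)=\mathbb E\sum_Bp_j(B)p_j(-B)\le\mathbb E\sum_Bp_j(B)^2=\mathbb P_j(R\ge r). \tag{6}$$
By the martingale property, $\mathbb P_j(R\ge r)$ is non-decreasing in $j$. So is $\mathbb P_j(|R|\ge r)$, by the same formula with pairs.

### An exact identity

Along the first of the two replicas, define
$$W_r=\sum_{l=0}^kd_l\big(1-p_l(\bar B_r(\alpha))\big).$$
This measures the value of $m$ at which the slow spins identify the $r$-pair containing $\alpha$.

**Lemma 2.** *Let $\phi$ be bounded and measurable, and put $\phi_\alpha(\alpha')=\phi(\alpha\cdot\alpha')$. For $0\le j\le k$ and $0<r\le q_*$,*
$$\mathbb E_j\big[\phi(R)\,(x(r)-W_r)\big]=\mathbb E\sum_\alpha p_j(\alpha)\,\chi_j\big(\phi_\alpha,1_{\bar B_r(\alpha)}\big). \tag{7}$$

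*Proof.* We use a case of Panchenko's invariance property [13, Theorem 2]. Let $\alpha^1,\dots,\alpha^n$ be samples from $G^+$, let $F$ be a bounded function of their overlaps, and let $f$ be bounded and measurable. Then
$$\mathbb EF=\mathbb E\,\frac{F\exp\big(\int f\,d\mu+\sum_{a=2}^nf(\alpha^1\cdot\alpha^a)\big)}{\big(\int e^{f(\alpha^1\cdot\alpha)}\,G^+(d\alpha)\big)^n}.$$
Take $f=\theta1_{[r,1]}$, so that $\int f\,d\mu=\theta(1-x(r))$. For an $r$-pair $V$, let $G^{V,\theta}$ be the normalisation of $e^{\theta1_V}G$. The infinite overlap array determines, up to isometry, both an atomic measure and the valley containing $\alpha^1$. Applying the identity to $\Psi(G,V)/G(V)$ with $V\ni\alpha^1$ therefore gives
$$\mathbb E\sum_V\Psi(G^{V,\theta},V)=e^{\theta x(r)}\,\mathbb E\sum_V\Psi(G,V)$$
for every measurable isometry-invariant $\Psi\ge0$.

By linearity assume $\phi\ge0$. Let $\Psi(G,V)$ be the mean of $1_V(\alpha)\phi(R)$, given $G$, for replicas split at $j$. Differentiate at $\theta=0$. This is allowed because, by (2), the derivative of each term is at most $C\|\phi\|_\infty\mathbb E[p_0(V)\mid G]$ for $|\theta|\le1$.

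The weight of the two replicas is $\nu(\sigma)\nu(\sigma'_{>j}\mid\sigma_{\le j})$. By (2) with $h=1_V$, the logarithmic derivative of the first factor is $W_r$ when $\alpha\in V$. By (3), the second factor contributes the right side of (7). ∎

*Proof of Theorem 1(c).* Taking $\phi=1$ in (7) gives the sum rule
$$\int_0^1\mathbb P^t(|R|<r)\,dt=x(r). \tag{8}$$
So $|R|$ has law $\mu$ when $t$ is uniform. The function $\bar q(t)=\mathbb E^tR$ takes the values $q_j=\mathbb E|\langle\alpha\rangle_j|^2$, and is thus non-negative and non-decreasing. The monotone coupling of two laws minimises their mean-square distance, so
$$\int(\bar q-q)^2dt\le\int\mathbb E^t(|R|-\bar q(t))^2dt\le\Delta .\qquad∎$$

It follows that
$$\mathcal E:=\int_0^1\mathbb E^t(R-q(t))^2dt=\Delta+\int_0^1(\bar q-q)^2dt\in[\Delta,2\Delta], \tag{9}$$
and we may prove (a) and (b) for $\mathcal E$.

### Dependence on the fields

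We will use three facts.

First, $\nu$ is unchanged under $(\sigma_j,g_j)\to(-\sigma_j,-g_j)$.

Second, the logarithm of any conditional probability is $4\beta$-Lipschitz in $g_j$, by section 2. Whenever $\log\psi$ is a Lipschitz function of a standard Gaussian vector, Gaussian concentration gives
$$E_g\psi^2\le C(E_g\psi)^2,\qquad E_g\psi\;E_g\psi^{-1}\le C, \tag{10}$$
with $C$ depending only on the Lipschitz constant.

Third, our Gaussian estimates are made at fixed $G$, with constants independent of $G$. Restricting $G$ to finitely many states $\pm\alpha$ approximates $\nu$ in total variation. In proving these estimates we may therefore take the Hilbert space finite-dimensional, and then use bounded convergence.

## 4 A Sufficient Number of Slow Spins

Fix $0<r<s\le q_*$ and put $\eta=s-r$. Below, $A$ runs over the $s$-valleys and $B$ is the $r$-valley containing $A$. Put $a_j=p_j(A)$ and $b_j=1-p_j(B)$, both positive for $j\le k$. Define
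$$Q_j=\mathbb E\sum_Aa_j^2b_j,\qquad S_{ij}=S_{ji}=\mathbb E\sum_Ap_i(\bar A)\,a_jb_j\quad(i\le j),\qquad D_j=Q_j+\sum_{l=0}^kd_lS_{jl}.$$
These quantities measure hesitation between $A$ and the complement of $B$. We first show that an overlap can only be misplaced through such hesitation.

**Lemma 3.** *For every scheme and every $j$,*
$$(x(r)-m_j)\,\mathbb P_j(R\ge s)\le2D_j,\qquad (m_j-x(s))\,\mathbb P_j(R<r)\le D_j .$$

*Proof.* Since $\mathrm{Cov}_l(1_A,1_B)=a_lb_l$, formula (3) gives
$$U_j:=\mathbb E\sum_Aa_j\,\chi_j(1_A,1_B)\le Q_j+\sum_{l\ge j}d_lS_{jl}.$$
Indicators of disjoint sets have non-positive covariance. Hence both $\chi_j(1_A,1_{\bar B})$ and $\chi_j(1_B,1_{\bar A})$ are at most $\chi_j(1_A,1_B)$.

Apply (7) at $r$ with $\phi=1\{R\ge s\}$. The terms $l<j$ of $W_r$ sum to at most $m_j$. A term $l\ge j$ contributes $d_l\,\mathbb E\sum_Aa_ja_l(1-p_l(\bar B))\le d_lS_{jl}$. Thus
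$$x(r)\,\mathbb P_j(R\ge s)\le m_j\mathbb P_j(R\ge s)+\sum_{l\ge j}d_lS_{jl}+U_j .$$
Next apply (7) at $s$ with $\phi=1\{R<r\}$, so that $\phi_\alpha=1-1_B$. Dropping the non-negative terms $l\ge j$ of $W_s$ gives
$$x(s)\,\mathbb P_j(R<r)\ge m_j\mathbb P_j(R<r)-\sum_{l<j}d_lS_{jl}-U_j .\qquad∎$$

The total hesitation is bounded, however many slow spins there are. The telescoping step in the following proof is borrowed from the pinning lemma [7].

**Lemma 4.** *For every scheme, $\sum_{j=1}^km_j^2D_j\le C/\eta$.*

*Proof.* Fix $G$ and $A$, and let $\Gamma_j=\big(\sqrt{a_j/a_{j-1}}-\sqrt{b_j/b_{j-1}}\big)^2$. We claim that
$$\mathbb E[Y\Gamma_j]\ge c\,\eta\,m_j^2\,\mathbb EY \tag{11}$$
for $Y=a_{j-1}^2b_{j-1}$, and for $Y=p_i(\bar A)\sqrt{a_{j-1}b_{j-1}}$ with $i<j$.

*Proof of (11).* Fix $\sigma_{<j}$ and all fields except $g=g_j$. Let $X(g)$ and $X'(g)$ be the log-odds of $\sigma_j=+1$, conditioned further on $\alpha\in A$ and on $\alpha\notin B$ respectively. Both are odd and $8\beta$-Lipschitz. By Bayes' rule, $\langle\Gamma_j\rangle_{j-1}$ is the squared Hellinger distance between these two laws of $\sigma_j$. It is therefore at least $c_K(X-X')^2$ when $|X|,|X'|\le K$. Moreover
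$$X-X'=\Lambda(g)-\Lambda(-g),\qquad \Lambda=\log(a_j/b_j)\ \text{ evaluated at }\sigma_j=+1 .$$

Realise each state $\alpha$ as the function $u\mapsto e_{B_u(\alpha)}$ in $L^2((0,q_*);\ell^2)$. Here $e_{-B}=-e_B$ are unit vectors, orthogonal for different $u$-pairs. This reproduces all overlaps. Let $y$ be the restriction to $r<u<s$ of any state in $A$, and let $f(\alpha)=y\cdot\alpha$. Then $|y|^2=\eta$, and
$$f=\eta\ \text{ on }A,\qquad 0\le f\le\eta\ \text{ on }B,\qquad f\le0\ \text{ off }B .$$
So $f$ has non-negative covariance with $1_A$ and with $1_B$ under every law. Keeping only the first term of (3),
$$y\cdot\nabla\Lambda=\beta\Big(\frac{\chi_j(1_A,f)}{a_j}+\frac{\chi_j(1_B,f)}{b_j}\Big)\ge\beta m_j\big(\langle f\mid A\rangle_j-\langle f\mid B^c\rangle_j\big)\ge\beta m_j\eta .$$
Thus $X-X'$ increases at rate at least $2\beta m_j\sqrt\eta$ along $y/|y|$. For any $\gamma>0$, the event $|X-X'|\le\gamma m_j\sqrt\eta$ then has Gaussian probability at most $\gamma$. So does the event $\max(|X|,|X'|)>K$, for a suitable $K=K(\gamma,\beta)$.

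The weight $\psi=\nu(\sigma_{<j})Y$ has a $C$-Lipschitz logarithm. By (10) and the Cauchy-Schwarz inequality, the two events carry at most half of $E_g\psi$ when $\gamma$ is a small constant. Outside them $\langle\Gamma_j\rangle_{j-1}\ge c\eta m_j^2$. Summing over $\sigma_{<j}$ and averaging over the other fields proves (11).

*The terms $S_{jl}$.* Since $a_j$ and $b_j$ are martingales,
$$\big\langle\sqrt{a_jb_j}\big\rangle_{j-1}=\sqrt{a_{j-1}b_{j-1}}\,\big(1-\tfrac12\langle\Gamma_j\rangle_{j-1}\big).$$
By (11), $\mathbb E\,p_i(\bar A)\sqrt{a_jb_j}$ is multiplied by at most $e^{-c\eta m_j^2}$ at each step $j>i$. Put $M_j=\sum_{i\le j}m_i^2$. As $a_jb_j\le\sqrt{a_jb_j}$ and $\sum_Ap_i(\bar A)=2$, we get $S_{jl}\le2e^{-c\eta|M_j-M_l|}$. Comparison with an integral gives $\sum_jm_j^2S_{jl}\le C/\eta$ for each $l$. The weights $d_l$ sum to one.

*The terms $Q_j$.* By (11) with the other choice of $Y$,
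$$c\eta m_j^2Q_{j-1}\le2\,\mathbb E\sum_A(a_j-a_{j-1})^2+2\,\mathbb E\sum_B\big(\sqrt{b_j}-\sqrt{b_{j-1}}\big)^2 .$$
Summed over $j$, the first expectation is at most $\mathbb E\sum_Aa_k^2\le1$. For the second, use $(\sqrt v-\sqrt u)^2\le v\log(v/u)-v+u$. Its sum is then at most
$$\mathbb E\sum_B(b_k\log b_k-b_0\log b_0)\le\mathbb E\sum_B(1-b_0)=1 .$$
Since $m_j\le m_{j+1}$ and $Q_k\le1$, we conclude that $\sum_jm_j^2Q_j\le C/\eta$. ∎

*Proof of Theorem 1(b).* For an integer $n\ge1$, define a density on $(0,1)$ by
$$\lambda(u)=u^{-3/4}+\int_0^{q_*}\kappa(u-x(r))\,dr,\qquad \kappa(u)=n^{1/3}|u|^{-2/3}\,1\{|u|\le1/n\}.$$
The first term offsets the factor $m_j^2$ in Lemma 4. The second adds levels wherever $q$ is steep. The total mass is at most $10$.

Place a cluster of $n^2$ spins at each $m\in(0,1)$ for which $n\int_0^m\lambda$ is an integer. This uses at most $10n$ clusters and $10n^3$ spins. We will show that $\mathcal E\le Cn^{-2}$. Part (b) then follows with $n=\lfloor\min(L/10,(k/10)^{1/3})\rfloor$. If this $n$ is zero, the bound $\Delta\le1$ suffices.

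For $z>0$ put
$$\pi^+(t,z)=\mathbb P^t(R\ge q(t)+z),\qquad \pi^-(t,z)=\mathbb P^t(R<q(t)-z)\,1\{z<q(t)\}.$$
We have $|R-q|\le(R-q)_++2(q-R_+)_++(-R-q)_+$. Together with (6), this gives
$$\mathcal E\le C\int_0^1\!\!\int_0^1z\,(\pi^++\pi^-)\,dz\,dt . \tag{12}$$

Fix a sign. We need only consider $q(t)+z\le q_*$ for $\pi^+$, and $z<q(t)$ for $\pi^-$. Let $v=x(q(t)\pm z/2)$, let $I$ be the open interval between $t$ and $v$, and let $w$ be its length. Apply Lemmas 3 and 4 with $\{r,s\}=\{q(t)\pm z/2,\ q(t)\pm z\}$. By monotonicity in $j$, the probability in Lemma 3 is at least $\pi^\pm(t,z)$ whenever $m_j\in I$. Hence
$$\pi^\pm(t,z)\;n^2\sum_{\text{clusters }m\in I}m^2\,|m-v|\le C/z . \tag{13}$$
An interval $I'$ with $n\lambda(I')\ge2$ contains at least $n\lambda(I')/2$ clusters. Put $\zeta=nz$ and $\omega=nw$.

On the middle third of $I$, $m$ is comparable to $\max(t,v)$ and $|m-v|\ge w/3$. The first term of $\lambda$ therefore gives
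$$\pi^\pm\le C\,t^{-5/4}\zeta^{-1}\omega^{-2}\qquad\text{if }\omega\ge6 . \tag{14}$$

*The range $q(t)<r_0$.* Here $w\ge cz$, so (14) gives $\pi^\pm\le Ct^{-5/4}\zeta^{-3}$. This bound holds trivially when $\omega<6$. Since also $\pi^\pm\le1$, we get $\int z\pi^\pm dz\le Cn^{-2}t^{-5/6}$, which is integrable in $t$.

*The range $q(t)\ge r_0$.* Here $t$ and all points of $I$ are at least $x(r_0/2)$. Put $\bar\omega=\min(\omega,1)$ and $h=\bar\omega/(2n)$. Let $I'$ be the part of $I$ at distance more than $h$ from $v$.

For each $r$ between $q(t)$ and $q(t)\pm z/2$, the point $x(r)$ lies in the closure of $I$. So $I'$ contains an interval of length $h$ within distance $2h$ of $x(r)$. The second term of $\lambda$ then gives $n\lambda(I')\ge\zeta\bar\omega^{1/3}/4$. If this is at least $2$, (13) yields
$$\pi^\pm\le C\zeta^{-2}\bar\omega^{-4/3}. \tag{15}$$
Otherwise $\zeta^2\bar\omega^{4/3}<64$, and (15) holds trivially.

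For $\zeta\ge1$, the bounds (14) and (15) combine to $\pi^\pm\le CF(\omega)$, where
$$F(\omega)=\min\big(1,\ \zeta^{-2}\bar\omega^{-4/3},\ \zeta^{-1}\omega^{-2}\big).$$
This function is non-increasing. Splitting its integral at $\zeta^{-3/2}$, $1$ and $\zeta^{1/2}$ shows that $\int_0^\infty F\le C\zeta^{-3/2}$.

It remains to see that $w$ is rarely small. Cut $[0,q_*]$ into at most $3/z$ pieces of length at most $z/2$. Suppose $t<t'$ and that $q(t),q(t')$ lie in the same piece. Then $t'-t\le w(t)$ for the upper sign, and $t'-t\le w(t')$ for the lower sign. So the set of $t$ with $\omega\le u$ has measure at most $3u/\zeta$. Consequently
$$\int_{q(t)\ge r_0}\pi^\pm\,dt\le\frac C\zeta\int_0^\infty F\le C\zeta^{-5/2}\qquad(\zeta\ge1).$$
Both ranges thus contribute at most $Cn^{-2}$ to (12). ∎

## 5 A Necessary Number of Slow Spins

We now show that in an accurate scheme a single spin reveals very little about the valleys.

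**Lemma 5.** *For every scheme, $1\le j\le k$ and $0<r\le q_*$,*
$$\mathbb P_j(|R|\ge r)-\mathbb P_{j-1}(|R|\ge r)\le C\sqrt{\mathbb E(W_r-x(r))^2\;\mathbb E_j(|R|-r)^2}+C\,\mathbb P_j(R<0).$$

*Proof.* We use the known fact [14] that a standard Gaussian measure reweighted by $\psi$, with $\log\psi$ $K$-Lipschitz, satisfies a Poincaré inequality in every dimension with a constant depending only on $K$. For completeness, put $u(g)=\inf_y(\log\psi(y)+|g-y|^2/4)$. Then $0\le\log\psi-u\le K^2$ and $u-|g|^2/4$ is concave. The weight $e^u$ gives constant $2$ by the Brascamp-Lieb inequality, so $\psi$ gives constant $2e^{K^2}$.

The left side of the lemma equals $\mathbb E\sum_V(p_j(V)-p_{j-1}(V))^2$, summed over $r$-pairs. Fix $G$, $V$, $\sigma_{<j}$ and all fields except $g=g_j$. Let $\psi(g)=\nu(\sigma_{<j},+1)$, and let $p(g)$ be $p_j(V)$ at $\sigma_j=+1$. The values at $\sigma_j=-1$ are $\psi(-g)$ and $p(-g)$.

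A mean minimises the mean-square deviation, so we may replace $p_{j-1}(V)$ by the constant $\bar p=E_g[\psi p]/E_g\psi$. The contribution is then at most $2E_g[\psi(p-\bar p)^2]\le CE_g[\psi|\nabla p|^2]$. By (3), the left side of the lemma is therefore at most
$$C\,\mathbb E\sum_V\sum_{\alpha,\alpha'}\xi_V(\alpha)\,\xi_V(\alpha')\;\alpha\cdot\alpha',\qquad \xi_V(\alpha)=\chi_j(1_V,1_{\{\alpha\}}). \tag{16}$$

Suppose a set $A$ lies in one cell of a partition. As $V$ runs over the cells, the numbers $\chi_j(1_A,1_V)$ sum to zero. By (3), the one with $V\supset A$ lies in $[0,p_j(A)]$ and the others are non-positive. We use this observation twice.

First, it gives $\sum_V|\xi_V(\alpha)\xi_V(\alpha')|\le2p_j(\alpha)p_j(\alpha')$. Replacing $\alpha\cdot\alpha'$ by $|\alpha\cdot\alpha'|$ in (16) thus costs at most $C\,\mathbb P_j(R<0)$. The sum then becomes
$$\int_0^{q_*}\sum_{V,V'}\chi_j(1_V,1_{V'})^2\,dr',$$
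where $V'$ runs over the $r'$-pairs.

Second, one of these two partitions refines the other. For a cell $A$ of the finer one, lying in the cell $A'$ of the coarser one, the sum of squares over the coarser cells is at most $2\chi_j(1_A,1_{A'})^2\le2p_j(A)\chi_j(1_A,1_{A'})$. Hence the integrand is at most
$$2\sum_\alpha p_j(\alpha)\,\chi_j\big(1_{\bar B_{r'}(\alpha)},1_{\bar B_r(\alpha)}\big).$$
Now $\int_0^{q_*}1_{\bar B_{r'}(\alpha)}(\alpha')\,dr'=|\alpha\cdot\alpha'|$, and $\chi_j$ vanishes on constants. By (7) with $\phi=|R|-r$, the expected integral is at most $2\,\mathbb E_j[(|R|-r)(x(r)-W_r)]$. The Cauchy-Schwarz inequality completes the proof. ∎

*Proof of Theorem 1(a).* The function $\bar q$ takes at most $L+1$ values. Since $x$ is Lipschitz, the set of $t\le x(q_*)$ with $q(t)$ within $z$ of one of them has measure at most $CLz$. Taking $z=c/L$ in (9) gives $\mathcal E\ge cL^{-2}$.

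Put $\delta=\sqrt{\mathcal E}>0$. It remains to show that $k\delta^3\ge c$. Let $K$ be a large constant, chosen below. We may assume that $K\delta$ is small, since otherwise there is nothing to prove. For $v\in[x(r_0/2),x(r_0)]$ put
$$r=q(v),\qquad t_\pm=v\pm K\delta .$$
Then $q(t_\pm)\in[r_0/4,2r_0]$, and $cK\delta\le|q(t_\pm)-r|\le CK\delta$.

We first bound $W_r-v$. Write $p^t=p_j$ for $m_j\le t<m_{j+1}$. Then
$$|W_r-v|\le\int_0^1f(t)\,dt,\qquad f(t)=\big|1\{t>v\}-p^t(\bar B_r(\alpha))\big|\in[0,1].$$
Any function with values in $[0,1]$ satisfies $(\int f)^2\le4\int|t-v|f(t)\,dt$. The mean $\mathbb Ef(t)$ is at most the $\mathbb P^t$-probability that $r$ lies between $q(t)$ and $|R|$. Also $|t-v|\le C|q(t)-r|$. For $t\le x(q_*)$ this holds because $x$ is Lipschitz, and for larger $t$ because $q(t)-r\ge r_0$. Integrating over $r$ gives
$$\int_{r_0/2}^{r_0}\mathbb E(W_r-x(r))^2\,dr\le C\int_0^1\mathbb E^t(|R|-q(t))^2\,dt\le C\delta^2 .$$

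By Markov's inequality in $v$, we can now choose $v$ such that
$$\mathbb E(W_r-v)^2\le C\delta^2,\qquad \mathbb E^{t_\pm}(R-q(t_\pm))^2\le C\delta^2,\qquad \#\{j:t_-<m_j\le t_+\}\le CK\delta k,$$
with $C$ independent of $K$. By Chebyshev's inequality, $\mathbb P^{t_-}(|R|\ge r)$ and $\mathbb P^{t_+}(|R|<r)$ are at most $C/K^2$. Fix $K$ so that both are at most $1/4$.

For each $j$ with $t_-<m_j\le t_+$, monotonicity in $j$ gives
$$\mathbb E_j(|R|-r)^2\le\mathbb E^{t_+}(|R|-r)_+^2+\mathbb E^{t_-}(r-|R|)_+^2\le C\delta^2,$$
$$\mathbb P_j(R<0)\le\mathbb P^{t_-}(R<r_0/8)\le C\delta^2 .$$
By Lemma 5, each of these spins raises $\mathbb P_j(|R|\ge r)$ by at most $C\delta^2$. There are at most $C\delta k$ of them, and together they raise it by at least $1/2$. Hence $k\delta^3\ge c$. ∎

## 6 Selection of the Cluster

*Proof of Theorem 2.* Among the first $n$ spins, select the $k$ which minimise the thermal average of the quantity in the theorem. By Lemma 1 it suffices to exhibit a good choice in the limit model, for large $n$ and small $m$. We may assume $\epsilon<1$.

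With all $n$ spins at temperature $T$, the states have weights
$$G'(\alpha)\propto G(\alpha)\prod_{i\le n}\cosh(\beta g_i\cdot\alpha).$$
Up to isometry, $G'$ has the same law as $G$ [10, Corollary 1.6, applied $n$ times]. Sample $\alpha^1,\dots,\alpha^K$ from $G'$, and discard any sample equal up to sign to an earlier one. The retained states are linearly independent, since their absolute overlaps are ultrametric and smaller than $q_*$.

We can therefore choose $\theta>0$, then $K$, then $\theta'>0$, all independent of $n$, such that the following hold with probability at least $1-\epsilon$:

1. $G'(\alpha^1)\ge\theta$.
2. The states other than $\pm\alpha^1,\dots,\pm\alpha^K$ have total weight at most $\gamma=\epsilon\theta4^{-k}$.
3. The Gram matrix of the retained states has least eigenvalue at least $\theta'$.

Choose $M\ge1$ with $e^{-2M}\le\gamma$. Say that site $i$ has type I if $\beta g_i\cdot\alpha^a\ge M$ for all retained $a$. Say that it has type II if this holds for all retained $a\ne1$, while $|\tanh(\beta g_i\cdot\alpha^1)|\le1/2$.

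Condition on $G$, the sample and all fields except $g_i$. The law of $g_i$ is then Gaussian reweighted by $\prod_{a\le K}G'(\alpha^a)$, whose logarithm is $2K\beta$-Lipschitz. Under property 3, each type has Gaussian probability bounded away from zero. By (10) and the Cauchy-Schwarz inequality, the same holds for its conditional probability, uniformly in $n$. So for large $n$, with probability at least $1-2\epsilon$, properties 1-3 hold and there are one site of type I and $k-1$ sites of type II. Make these the slow spins, and label the site of type I as $1$.

Whatever the value of $m$,
$$p_k(\alpha)\propto G'(\alpha)\prod_{i\text{ slow}}\tfrac12\big(1+\sigma_i\tanh(\beta g_i\cdot\alpha)\big).$$
Suppose the slow spins are not all equal. The right side is at least $\theta4^{-k}$ at $\alpha=\sigma_1\alpha^1$. Every other state $\pm\alpha^a$ disagrees with some slow spin on which its field is at least $M$ in size. These states have total weight at most $\gamma$, and so do the unsampled ones. Hence $p_k(\sigma_1\alpha^1)\ge1-2\epsilon$, and $R=q_*$ with conditional probability at least $1-4\epsilon$.

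Finally let $m\to0$ at fixed $n$. Then $d_k\to1$ and the slow spins become uniformly distributed, so they are all equal with probability tending to $2^{1-k}$. Since $(R-q_*)^2\le4$, the error is at most $2^{3-k}+C\epsilon$ for small $m$. Rescaling $\epsilon$ completes the proof. ∎

## 7 Discussion

For slow spins chosen independently of the couplings, the cluster picture of [4] holds to any prescribed accuracy with a number of them that does not grow with $N$. By a diagonal argument, a number diverging arbitrarily slowly makes the error vanish. Accuracy $\delta$ is reached with of order $\delta^{-1}$ clusters of $\delta^{-2}$ spins each, and no choice of temperatures does better by more than a constant factor. Thus $k$ slow spins can make use of about $k^{1/3}$ levels, and a fixed number of levels is never exactly ergodic in this regime.

The slow spins here carry entropy at most $k\log2$. Their entropy per site vanishes for every choice of temperatures, so the zero-entropy condition of [4] does not single out one of these schemes. It is the sum rule (8) that forces a nearly ergodic hierarchy to follow Parisi's function.

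The authors of [4] expected their main conclusions to be insensitive to how the clusters are selected. Theorem 2 shows that the appearance of Parisi's function does depend on it. We do not claim that a physical dynamics would make the selection used there.

Several points remain open. We take the adiabatic measure (1) as given and prove nothing about relaxation towards it. Our constants are not uniform as $T\to0$ or $T\to T_c$, and we do not know whether $k^{2/3}$ times the optimal error, with $L$ unrestricted, converges. It would also be interesting to know how fast $k$ may grow with $N$ before the cube-root law breaks down.
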